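# Releasing One Tower: The Optimal Cost of Privacy for a Single CLIP Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP trains an image encoder and a text encoder together, but often only one of them is published. We ask how much privacy must be paid for the encoder that is never released. We answer this question, up to logarithmic factors, for linear representations under the dual spiked covariance model. With $n$ pairs, rank $r$, image dimension $d_1$ and effective text dimension $q$, the minimax error of an $(\epsilon,\delta)$-differentially private image encoder is

$$\sqrt{1+\frac qn}\left(\sqrt{\frac{rd_1}{n}}+\frac{rd_1}{n\epsilon}\right)$$

whenever this quantity is small. The unreleased encoder is therefore free when $q\le n$. Beyond that point it contributes an unavoidable term $q^{1/3}(rd_1/\epsilon)^{2/3}$ to the sample complexity, whereas releasing it takes a number of samples linear in its dimension. Our algorithm adds noise only to the released encoder and runs in polynomial time from a warm start. It controls sensitivity through a semidefinite game in which two players pay to delete records. The lower bound holds even when all captions are public.

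## 1 Introduction

Contrastive Language-Image Pre-training (CLIP) learns a pair of encoders, or towers, from captioned images (Radford et al., 2021). Many applications keep only one. A linear probe needs the image tower, and a text-conditioned generator needs the text tower. The other tower serves only as a source of supervision.

A single tower can still reveal its training data, as membership inference attacks on image encoders show (Liu et al., 2021). Huang et al. (2023) proposed DP-CLIP to train the model with differential privacy (DP), and analyzed it for linear encoders under a dual spiked covariance model. Their algorithm perturbs both towers, and their bound for either tower depends on the total dimension $d_1+d_2$. Later work improves the sensitivity of the contrastive gradient (Kong et al., 2025; Li et al., 2026), and also perturbs every trained parameter.

Differential privacy, however, constrains only what is released. This suggests a question: *if only the image encoder is published, does the cost of privacy depend on the text dimension at all?* The text tower needs no protection of its own. On the other hand, a large text tower overfits. Each record then alters the supervision given to every other record, and this influence reaches the released tower.

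In this paper, we show that the text dimension multiplies the cost of privacy by $\sqrt{1+q/n}$, up to logarithms, where $q\le d_2$ is an effective dimension. In particular, an accurate private image encoder can be learned from far fewer than $d_2$ pairs, although no accurate text encoder can be learned from them even without privacy.

For the upper bound we propose DP-Tower, which fits the text tower without noise and never outputs it. The resulting image encoder is a quadratic statistic of the data. We give a polynomial-time Lipschitz extension for such statistics. For the lower bound we average over the unknown text encoder. The records then become dependent, and we trace them by resampling one component of an image. To our knowledge, these are the first matching bounds for privately learning one encoder when the other has much higher dimension.

Section 2 gives background and earlier work. Section 3 presents the algorithm, Section 4 states the upper and lower bounds, and Section 5 discusses limitations. All proofs are in the appendix.

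## 2 Preliminaries

**Differential Privacy.** Two datasets are adjacent if they differ in one image-caption pair.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $S$.

Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. A statistic with $\ell_2$-sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP after adding Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ to each coordinate (Dwork and Roth, 2014).

Several lines of work are close to ours. Without privacy, Cai and Zhang (2018) showed that left and right singular subspaces have different optimal rates, including in canonical correlation analysis (CCA). The non-private part of our rate has the form they found. Imtiaz and Sarwate (2017) studied private CCA by perturbing the joint covariance matrix. For one modality and constant signal strength, Cai et al. (2024) obtained the private PCA rate $\sqrt{rd_1/n}+rd_1/(n\epsilon)$, with privacy holding with high probability over the data. Unreleased parameters also occur in private personalization (Jain et al., 2021). There each belongs to one user, whereas our text tower depends on all the records used to fit it.

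A cube-root dependence on dimension is known in private hypothesis testing. Narayanan (2022), building on Canonne et al. (2020), proved it optimal for testing a Gaussian mean, using a computationally inefficient Lipschitz extension of a sum of inner products. Chaudhuri et al. (2024), following Ullman and Sealfon (2019), privatize U-statistics efficiently with an additional error term, which is too large here (Remark 3.3). Our extension is related in spirit to deletion-based constructions (Cummings and Durfee, 2020; Linder et al., 2025) and to sum-of-squares extensions for graphs (Chen et al., 2024). Our lower bound adapts the score attack of Cai et al. (2023).

**CLIP.** We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and learn linear encoders $G_1\in\mathbb R^{r\times d_1}$ and $G_2\in\mathbb R^{r\times d_2}$. The linearized CLIP loss is $-\operatorname{tr}(G_1\hat\Sigma G_2^\top)$ plus a normalizing penalty, where $\hat\Sigma$ is the sample cross-covariance. Its minimizers span the top singular subspaces of $\hat\Sigma$ (Nakada et al., 2023; Huang et al., 2023).

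## 3 DP-Tower: Privatizing Only the Released Encoder

In this section, we describe the algorithm and its privacy guarantee. Assume $n=2m$, discarding one pair if necessary. Split the indices into halves $\mathcal A$ and $\mathcal B$, put $\hat\Sigma_{\mathcal A}=m^{-1}\sum_{i\in\mathcal A}x_iy_i^\top$, and define $\hat\Sigma_{\mathcal B}$ likewise.

Let $G^{(0)}$ be an initial image encoder with orthonormal rows $g_1,\dots,g_r$. One round of alternating updates for the linear loss gives

$$G_2=G^{(0)}\hat\Sigma_{\mathcal A},\qquad G_1=G_2\hat\Sigma_{\mathcal B}^\top .$$

For functions $\phi,\psi:\mathbb R^{d_1}\to\mathbb R$, let $H(\phi,\psi)$ be the symmetric $n\times n$ matrix with

$$H_{ij}=H_{ji}=\tfrac12\,\phi(x_i)\langle y_i,y_j\rangle\psi(x_j)\qquad(i\in\mathcal A,\ j\in\mathcal B),\tag{1}$$

and zeros elsewhere. Write $H^{ak}=H(\langle g_a,\cdot\rangle,\langle e_k,\cdot\rangle)$. Then $(G_1)_{ak}=\mathbf 1^\top H^{ak}\mathbf 1/m^2$.

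A record controls one row and column of $H^{ak}$. On typical data the entries of a row largely cancel, but privacy must hold on all data. We therefore replace $\mathbf 1^\top H\mathbf 1$ by the value of a game. One player deletes records to decrease the sum, the other deletes records to increase it, and each pays $\lambda$ per deletion.

A player who keeps the set $S$ is represented by $\mathbf 1_S\mathbf 1_S^\top$. We use the standard semidefinite relaxation of these matrices,

$$\mathcal K=\{P\in\mathbb R^{n\times n}\text{ symmetric}:\ P\succeq pp^\top,\text{ where }p=\operatorname{diag}(P)\}.$$

With $\circ$ denoting the entrywise product, define

$$F_\lambda(H)=\min_{P\in\mathcal K}\max_{Q\in\mathcal K}\ \big\{\langle H,P\circ Q\rangle-\lambda\operatorname{tr}P+\lambda\operatorname{tr}Q\big\}.\tag{2}$$

Below, $\|\cdot\|$ is the operator norm and $u_+=\max(u,0)$.

**Proposition 3.1** (Deletion Game). Let $H,H'$ be symmetric and $\lambda>0$.

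(a) If $H$ and $H'$ agree outside row and column $k$, then $|F_\lambda(H)-F_\lambda(H')|\le2\lambda$.

(b) If $\|H\|\le\lambda/2$, then $|F_\lambda(H)-\mathbf 1^\top H\mathbf 1|\le2\sum_i\big(|(H\mathbf 1)_i|-\lambda/4\big)_+$.

Part (a) makes no assumption on the data. Part (b) shows that the game returns the original statistic exactly when the operator norm and all row sums are small.

> **Algorithm 1: DP-Tower**
>
> **Input:** pairs $(x_i,y_i)_{i=1}^n$, initial encoder $G^{(0)}$, price $\lambda$, privacy parameters $\epsilon,\delta$.
>
> 1. *Form kernels:* compute $H^{ak}$ for all $a\in[r]$ and $k\in[d_1]$.
> 2. *Solve games:* compute $f_{ak}$ with $|f_{ak}-F_\lambda(H^{ak})|\le\lambda/2$.
> 3. *Add noise:* independently set $\hat G_{ak}=f_{ak}/m^2+N(0,\sigma^2)$, where $\sigma=3\lambda\sqrt{2rd_1\log(1.25/\delta)}/(m^2\epsilon)$.
>
> **Return** $\hat G$.

**Proposition 3.2.** For every fixed $G^{(0)}$ and $\lambda>0$, Algorithm 1 is $(\epsilon,\delta)$-DP and runs in polynomial time.

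**Remark 3.3.** For isotropic captions of dimension $q$, the entries of (1) have size about $\sqrt q$. Clipping them at that level gives sensitivity $n\sqrt q$. Up to logarithms, we will take $\lambda\approx\sqrt{n(n+q)}$, which is smaller by a factor of order $\sqrt{\min(n,q)}$. The bound of Chaudhuri et al. (2024, Theorem 2), applied to each entry with budget $\epsilon'\approx\epsilon/\sqrt{rd_1}$, has an additional term of order $\sqrt q/(n\epsilon')^2$. For $q\ge n$, that term dominates once $n\epsilon^2\ll rd_1$, which is exactly when privacy affects the rate.

## 4 Theoretical Analysis of DP-Tower

In this section, we show that DP-Tower is minimax optimal up to logarithms. As in Huang et al. (2023), the data follow the dual spiked covariance model

$$x=U_1z+\xi,\qquad y=U_2z+\tilde\xi .$$

Here $U_1\in\mathbb R^{d_1\times r}$ and $U_2\in\mathbb R^{d_2\times r}$ have orthonormal columns, and $z,\xi,\tilde\xi$ are independent and centered with unknown covariances. Thus $\Sigma:=\mathbb E[xy^\top]=U_1\Sigma_zU_2^\top$. We measure an image encoder by

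$$\operatorname{err}(G)=\min_{A\in\mathbb R^{r\times r}}\|AG-U_1^\top\|_F\ \le\sqrt r .$$

This agrees up to constants with the criterion of Huang et al., whose population minimizer is a well-conditioned linear transformation of $U_1^\top$.

### 4.1 Privacy-utility Trade-off of DP-Tower

We say that a random vector $v$ has *proxy* $\Phi\succeq0$ if $\mathbb Ee^{\langle a,v\rangle}\le e^{a^\top\Phi a/2}$ for all $a$. Fix constants $\kappa\ge8$ and $K\ge2$. The symbols $c,C$ and $\lesssim$ denote or hide constants depending only on $\kappa$ and $K$.

**Assumption 4.1** (Signal Strength). The eigenvalues of $\Sigma_z$ lie in $[1/\kappa,1]$.

**Assumption 4.2** (Effective Text Dimension). The image $x$ has proxy $K^2I$. The caption $y$ has proxy $K^2\Psi$ for some $\Psi$ with $\|\Psi\|\le1$ and $\operatorname{tr}(\Psi^2)\le q$.

Let $\mathcal P_q$ be the class of such distributions, for an integer $r\le q\le d_2$. The choice $q=d_2$ only requires sub-Gaussian data. For Gaussian data with bounded covariance, one can take $q$ of order $r$ plus the effective rank of the caption noise.

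We call $G^{(0)}$ a *warm start* if it is independent of the sample, has orthonormal rows, and the smallest singular value of $G^{(0)}U_1$ is at least $1/(2\kappa)$. No initial text encoder is needed. Finally, put

$$\mathcal R=\sqrt{1+\frac qn}\left(\sqrt{\frac{rd_1}n}+\frac{rd_1}{n\epsilon}\right).$$

**Theorem 4.3** (Privacy-utility Trade-off). Suppose Assumptions 4.1 and 4.2 hold and $G^{(0)}$ is a warm start. Choose $\lambda=C_\lambda\sqrt{m(m+q)}\log n$ for a sufficiently large constant $C_\lambda$. Then Algorithm 1 satisfies

$$\sqrt{\mathbb E\operatorname{err}^2(\hat G)}\ \lesssim\ \underbrace{\sqrt{\frac{rd_1}n}+\frac{\sqrt{rd_1q}}n}_{\text{statistical error}}+\underbrace{\left(\frac{rd_1}{n\epsilon}+\frac{rd_1\sqrt q}{n^{3/2}\epsilon}\right)\log n\,\sqrt{\log(1/\delta)}}_{\text{cost of privacy}} .\tag{3}$$

**Theorem 4.4** (Minimax Lower Bound). Let $d_1\ge2r$ and $\delta\le1/n$. Every $(\epsilon,\delta)$-DP estimator $\hat G$ satisfies

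$$\sup_{\mathcal P_q}\sqrt{\mathbb E\operatorname{err}^2(\hat G)}\ \gtrsim\ \min\{1,\mathcal R\}.$$

This remains true if the data are Gaussian, $[I_r,0]$ is known to be a warm start, and privacy is required only for changes of one image with all captions fixed.

**Theorem 4.5** (No Warm Start). If $\mathcal R\log^2n\le c$, then some $(\epsilon,\delta)$-DP estimator attains (3) over $\mathcal P_q$ without an initial encoder. A polynomial-time estimator does so if

$$\sqrt{1+\frac qn}\left(\sqrt{\frac{d_1}n}+\frac{d_1^{3/2}\sqrt{\log(1/\delta)}}{n\epsilon}\right)\log^{3/2}n\le c.\tag{4}$$

**Proof Outline.** For Theorem 4.3, the two halves are independent, so the noiseless update has mean $G^{(0)}\Sigma\Sigma^\top$. The row space of this mean is exactly the range of $U_1$, so one round suffices. With high probability, every $H^{ak}$ has operator norm and row sums $O(\sqrt{m(m+q)}\log n)$, and the games change nothing.

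For Theorem 4.4, we choose the noise so that the images alone are nearly isotropic, and we draw the text encoder at random. After averaging over it, the score is linear in the image components orthogonal to $U_1$. These components are independent of their weights, and the weights have variance of order at most $\min(1,n/q)$. An accurate estimator must correlate with the score. Resampling one orthogonal component at a time shows that a private estimator can do so only if its error is large.

For polynomially small $\delta\le 1/n$, the three theorems show that the sample complexity of a small error $\alpha$ is, up to logarithms,

$$\frac{rd_1}{\alpha^2}+\frac{\sqrt{rd_1q}}{\alpha}+\frac{rd_1}{\alpha\epsilon}+q^{1/3}\left(\frac{rd_1}{\alpha\epsilon}\right)^{2/3}.\tag{5}$$

The last term is the price of the unreleased tower. It cannot be obtained by adding the usual privacy cost of $rd_1$ parameters to the non-private rate. The theorems also show that privacy costs at most logarithmic factors as soon as $n\ge rd_1/\epsilon^2$, however large the text dimension is.

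**Remark 4.6** (One Tower Versus Two). Take $q=d_2\ge2r$ and exchange the modalities in Theorem 4.4. An accurate private text encoder then needs $n\gtrsim rd_2/\alpha^2+rd_2/(\alpha\epsilon)$. For example, let $r,d_1,\alpha$ be constant and $\epsilon=d_2^{-1/2}$. The image encoder needs about $d_2^{1/2}$ pairs without privacy and $d_2^{2/3}$ pairs with privacy. Releasing both encoders needs at least order $d_2^{3/2}$.

**Remark 4.7.** The privacy term stated by Huang et al. (2023), of order $(r(d_1+d_2))^{1/4}/\sqrt{n\epsilon}$, can be smaller than our lower bound. It rests on their Proposition 3.1, which takes a noise multiplier of order $\sqrt{T\log(1/\delta)}/(n\epsilon)$ for $T$ steps. With batch size $b$, the sensitivity is twice the clipping threshold and the sampling rate is $b/n$. Amplification by subsampling therefore gives a multiplier $b$ times larger. We do not use that proposition.

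## 5 Discussion

We determined the cost of releasing one linear CLIP encoder privately. It scales with the number of released parameters, multiplied by a factor $\sqrt{1+q/n}$ that reflects how poorly the other tower can be learned. Unknown noise covariances are essential to this conclusion. If the image noise were known to be isotropic, PCA on the images would identify $U_1$ without captions.

Our results are theoretical, and Algorithm 1 solves semidefinite problems too large for practical training. A faster version of the deletion game would be useful. It also remains to find the optimal rate for weak signals, to decide whether (4) is necessary for polynomial time, and to treat nonlinear encoders.

## Appendix A. Proofs of Theoretical Results

### A.1 Notation

Write $s=\sqrt{m(m+q)}$ and $M=\Sigma\Sigma^\top=U_1\Sigma_z^2U_1^\top$. Data matrices such as $X$, $Y$ and $Y_{\mathcal A}$ have one record per row. A *label* is a measurable function $\phi$ such that $|\phi(\cdot)|\le|\langle g,\cdot\rangle|$ for some unit vector $g$. For a label, put $\mu_\phi=\mathbb E[\phi(x)y]$. By Cauchy-Schwarz, $\|\mu_\phi\|\lesssim1$.

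### A.2 Differential Privacy of DP-Tower

**Proof of Proposition 3.1.** By the Schur complement, $P\in\mathcal K$ exactly when $\begin{pmatrix}1&p^\top\\p&P\end{pmatrix}\succeq0$. This forces $p\in[0,1]^n$, so $\mathcal K$ is convex and compact. The payoff $\mathcal V_H(P,Q)$ in (2) is affine in each argument. By the minimax theorem it has a saddle point.

(a) Let $P^-$ be $P$ with row and column $k$ set to zero. Conjugating $P\succeq pp^\top$ by $I-e_ke_k^\top$ shows that $P^-\in\mathcal K$. Let $P$ be optimal for the minimizer in the game for $H'$, and let $Q$ be optimal for the maximizer in the game for $H$. Both $\langle H,P^-\circ Q\rangle$ and $\langle H',P\circ Q^-\rangle$ equal $\sum_{i,j\ne k}H_{ij}P_{ij}Q_{ij}$. Hence

$$F_\lambda(H)-F_\lambda(H')\le\mathcal V_H(P^-,Q)-\mathcal V_{H'}(P,Q^-)=\lambda(P_{kk}+Q_{kk})\le2\lambda .$$

Exchanging $H$ and $H'$ gives the other direction.

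(b) For $P\in\mathcal K$, put $u=\mathbf 1-p\in[0,1]^n$ and $E=P-pp^\top+uu^\top\succeq0$. Then $E_{ii}=u_i$ and

$$P-\mathbf 1\mathbf 1^\top=E-u\mathbf 1^\top-\mathbf 1u^\top .$$

Let $\beta$ be the bound claimed in (b). We obtain

$$|\langle H,P\rangle-\mathbf 1^\top H\mathbf 1|\le\|H\|\operatorname{tr}E+2\sum_iu_i|(H\mathbf 1)_i|\le\lambda(n-\operatorname{tr}P)+\beta .$$

Therefore $\mathcal V_H(P,\mathbf 1\mathbf 1^\top)\ge\mathbf 1^\top H\mathbf 1-\beta$ for all $P$, and $\mathcal V_H(\mathbf 1\mathbf 1^\top,Q)\le\mathbf 1^\top H\mathbf 1+\beta$ for all $Q$. ∎

**Proof of Proposition 3.2.** By Proposition 3.1(a) and the numerical tolerance, replacing a record changes each $f_{ak}$ by at most $3\lambda$. The matrix $(f_{ak}/m^2)$ has $\ell_2$-sensitivity at most $3\lambda\sqrt{rd_1}/m^2$, so Step 3 is the Gaussian mechanism.

The set $\mathcal K$ lies in a Frobenius ball of radius $n$ and contains a ball of radius $\Omega(n^{-1/2})$ around $(I+\mathbf 1\mathbf 1^\top)/4$. Membership is an eigenvalue test. The inner problem in (2) is linear over $\mathcal K$, and its value is convex and $(\|H\|_F+\lambda\sqrt n)$-Lipschitz in $P$. The ellipsoid method therefore solves both levels to the required accuracy in polynomial time (Grötschel et al., 1988, Section 4.3). ∎

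### A.3 Upper Bounds

We first state the concentration lemma, whose proof is in Appendix B.

**Lemma A.1.** Suppose Assumption 4.2 holds and $n\ge d_1$. There is an event $\mathcal E$ of probability at least $1-5e^{-m}$ on which $\|Y_{\mathcal A}Y_{\mathcal B}^\top\|\le Cs$, with the following property. Fix labels $\phi,\psi$ and $t\ge1$, and let $H=H(\phi,\psi)$. The probability that $\mathcal E$ holds and one of

$$\sum_i\big(|(H\mathbf 1)_i|-Cs\log n\big)_+\le Cst,\tag{6}$$

$$\left|\frac{\mathbf 1^\top H\mathbf 1}{m^2}-\langle\mu_\phi,\mu_\psi\rangle\right|\le C\frac sm\left(\sqrt{\frac tm}+\frac tm\right)\tag{7}$$

fails is at most $10e^{-t}$. Moreover, $\mathbf 1^\top H\mathbf 1/m^2$ has mean $\langle\mu_\phi,\mu_\psi\rangle$ and variance $O(1/m+q/m^2)$.

**Proof of Theorem 4.3.** If $n<d_1$, the claim follows from $\operatorname{err}\le\sqrt r$. Assume $n\ge d_1$, so there are at most $n^2$ pairs $(a,k)$.

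With probability $1-O(n^{-3})$, the event $\mathcal E$ holds, all $|\langle g_a,x_i\rangle|$ and $|x_{jk}|$ are $O(\sqrt{\log n})$, and (6) holds for every $H^{ak}$ with $t=5\log n$. The nonzero block of $H^{ak}$ is $\frac12Y_{\mathcal A}Y_{\mathcal B}^\top$ multiplied on each side by a diagonal matrix of labels. Thus $\|H^{ak}\|\lesssim s\log n$, while (6) gives $\|H^{ak}\mathbf 1\|_\infty\lesssim s\log n$. For large $C_\lambda$, Proposition 3.1(b) yields $F_\lambda(H^{ak})=\mathbf 1^\top H^{ak}\mathbf 1$. On this event,

$$\hat G=G^{(0)}\hat\Sigma_{\mathcal A}\hat\Sigma_{\mathcal B}^\top+E_{\rm num}+\sigma Z,\tag{8}$$

where $Z$ is standard Gaussian and the entries of $E_{\rm num}$ are at most $\lambda/(2m^2)\le\sigma$ in absolute value.

We have $G^{(0)}M=NU_1^\top$ with $N=G^{(0)}U_1\Sigma_z^2$ and $\|N^{-1}\|\le2\kappa^3$. Taking $A=N^{-1}$ gives $\operatorname{err}(\hat G)\le2\kappa^3\|\hat G-G^{(0)}M\|_F$. Apply the mean and variance statement of Lemma A.1 to each entry of the first term in (8), and use $\operatorname{err}^2\le r$ off the event. This gives

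$$\mathbb E\operatorname{err}^2(\hat G)\lesssim rd_1\left(\frac1n+\frac q{n^2}+\sigma^2\right)+\frac r{n^3}.$$

Substituting $\sigma$ and $\lambda$ proves (3). ∎

**Proof of Theorem 4.5.** We use half of the data to compute privately a symmetric $\hat M$ with

$$\|\hat M-M\|\le1/(4\kappa^2)\quad\text{with probability }1-O(n^{-3}).\tag{9}$$

Under (9), Weyl's inequality shows that every unit vector $w$ in the top-$r$ eigenspace of $\hat M$ satisfies $\|U_1^\top w\|^2\ge w^\top Mw\ge1/(2\kappa^2)$. An orthonormal basis of this space is therefore a warm start for Algorithm 1 on the other half. The halves are disjoint, so the whole procedure is $(\epsilon,\delta)$-DP. Failure of (9) adds $O(r/n^3)$ to the mean squared error.

It remains to obtain (9). Halving the sample changes only constants, so we keep the notation $n,m$. Let $\mathcal N$ be a $1/4$-net of the unit sphere in $\mathbb R^{d_1}$ with $|\mathcal N|\le9^{d_1}$, and put $t=C(d_1+\log n)$. Either hypothesis of the theorem implies $t\le m$.

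*Polynomial time.* Run Algorithm 1 with $G^{(0)}=I_{d_1}$ and $d_1$ in place of $r$, and symmetrize the output. The argument for (8) applies unchanged. A union bound in (7) over $\mathcal N\times\mathcal N$, together with Lemma C.2, gives

$$\|\hat M-M\|\lesssim\frac sm\sqrt{\frac tm}+\frac{d_1\lambda}{m^2}+\sigma\sqrt t$$

with probability $1-O(n^{-3})$. Condition (4) now implies (9).

*General case.* Let $\eta=1/(56\kappa^2)$. For $w\in\mathcal N$, let $\phi_w(x)$ be $\langle w,x\rangle$ truncated to $[-h,h]$. Cauchy-Schwarz and the sub-Gaussian tails give $\|\mu_{\phi_w}-\Sigma^\top w\|\lesssim1/h$. Fix a constant $h$ so large that $\big|\|\mu_{\phi_w}\|^2-w^\top Mw\big|\le\eta$.

Put $v_w=F_\lambda(H(\phi_w,\phi_w))/m^2$, with $\lambda=C_\lambda s\log n$. On $\mathcal E$ we have $\|H(\phi_w,\phi_w)\|\le Ch^2s\le\lambda/2$ for large $C_\lambda$. Proposition 3.1(b), (6), (7) and a union bound give

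$$\max_{w\in\mathcal N}|v_w-w^\top Mw|\le\eta+C\frac sm\sqrt{\frac tm}\le2\eta$$

with probability $1-O(n^{-3})$.

The candidates are the matrices $M'=BB^\top$, where $B$ ranges over an $\eta$-net of the operator norm unit ball of $\mathbb R^{d_1\times r}$. There are at most $(3/\eta)^{rd_1}$ of them, and one is within $2\eta$ of $M$. The loss $\ell(M')=\max_{w\in\mathcal N}|v_w-w^\top M'w|$ has sensitivity $2\lambda/m^2$ on all datasets. On the event above, its minimum is at most $4\eta$.

By Lemma C.3, the exponential mechanism returns $\hat M$ with

$$\ell(\hat M)\le4\eta+\frac{C\lambda(rd_1+\log n)}{m^2\epsilon}\le5\eta$$

with probability $1-n^{-3}$. The last step uses $\mathcal R\log^2n\le c$. Finally, $\|\hat M-M\|\le2\max_{w\in\mathcal N}|w^\top(\hat M-M)w|\le14\eta$, which is (9). ∎

### A.4 Minimax Lower Bound

We first describe the hard distributions. Assume $n\ge r$ and put $\rho=1/4$. Let $U\in\mathbb R^{d_1\times r}$ have orthonormal columns, let $\Pi=UU^\top$, and let $V\in\mathbb R^{q\times r}$. With $y\in\mathbb R^q$, $\zeta\in\mathbb R^r$ and $\zeta'\in\mathbb R^{d_1}$ independent standard Gaussian vectors, set

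$$t=\rho V^\top y+\sqrt{1-\rho^2}\,\zeta,\qquad x^\perp=(I-\Pi)\zeta',\qquad x=Ut+x^\perp .\tag{10}$$

Pad $y$ with zeros if $d_2>q$.

Call $V$ *regular* if its singular values lie in $[1/2,2]$. In that case, write the singular value decomposition $\mathbb E[xy^\top]=\rho UV^\top=U_1\Sigma_zU_2^\top$. The spectrum of $\Sigma_z$ lies in $[1/8,1/2]$, and that of $\operatorname{Cov}(x)$ lies in $[15/16,19/16]$. Hence $\operatorname{Cov}(x)-U_1\Sigma_zU_1^\top$ and $\operatorname{Cov}(y)-U_2\Sigma_zU_2^\top$ are valid noise covariances. So (10) belongs to $\mathcal P_q$, and $U_1$ has the same range as $U$.

We draw $V$ once for the whole sample, and define a scale $\omega$, as follows.

- If $q<32n$, let $V=V_0O$, where $V_0$ is fixed with orthonormal columns and $O$ is a uniform $r\times r$ orthogonal matrix. Put $\omega=1$.
- If $q\ge32n$, let $V$ have i.i.d. $N(0,1/q)$ entries. Put $\omega=\sqrt{n/q}$.

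In both cases $\omega\le1$ and $1/\omega\asymp\sqrt{1+q/n}$. By Lemma C.2, $V$ is regular with probability at least $1-2e^{-n}$.

Let $T=XU$, and let $\varphi_v$ be the density of $N(0,vI_r)$. After averaging over $V$, the sample $(X,Y)$ has density $\Lambda(XU,Y)$ relative to the standard Gaussian measure, where

$$\Lambda(T,Y)=\mathbb E_V\prod_{i=1}^n\frac{\varphi_{1-\rho^2}(t_i-\rho V^\top y_i)}{\varphi_1(t_i)} .$$

Both laws of $V$ are invariant under right rotations, so $\Lambda(TO,Y)=\Lambda(T,Y)$ for orthogonal $O$. Let $W=\nabla_T\log\Lambda(T,Y)\in\mathbb R^{n\times r}$, with rows $w_i$. Given $U$, the vectors $x_i^\perp$ are i.i.d. $N(0,I-\Pi)$ and independent of $(T,Y,W)$. The following lemma is proved in Appendix B.

**Lemma A.2.** For a universal constant $C$, $\mathbb E(\|W\|^2-Cn\omega^2)_+\le C\omega^2$. In particular, $\mathbb E\|W\|^2\lesssim n\omega^2$.

**Proof of Theorem 4.4.** Until the last step, assume $n\ge C_0rd_1$ for a large integer constant $C_0$.

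**Step 1: Local coordinates.** Let $D=r(d_1-r)\ge rd_1/2$ and $a=c_0/\sqrt D$, where $c_0<1$ is a small constant. For $\Theta\in[-a,a]^{(d_1-r)\times r}$, put

$$B=\begin{pmatrix}I_r\\\Theta\end{pmatrix},\qquad U=B(B^\top B)^{-1/2},\qquad\Pi_\Theta=UU^\top .$$

Since $\|\Theta\|_F\le c_0$, the matrix $[I_r,0]$ is always a warm start. Draw the entries of $\Theta$ independently, and independently of $V$, with density $a^{-1}\cos^2(\pi\theta/(2a))$. The joint density $\nu$ vanishes on the boundary and satisfies $\mathbb E\|\nabla\log\nu\|_F^2=\pi^2D^2/c_0^2$.

Given $\hat G$, let $\hat\Pi$ be a rank-$r$ projection whose range contains the row space of $\hat G$. Then $\|\hat\Pi-\Pi_\Theta\|_F\le\sqrt2\operatorname{err}(\hat G)$. Let $\hat\Theta$ minimize $\|\hat\Pi-\Pi_{\hat\Theta}\|_F$ over the cube. It is private by post-processing. The identity $\Theta-\hat\Theta=[-\hat\Theta,\ I](\Pi_\Theta-\Pi_{\hat\Theta})B$ gives

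$$\|\hat\Theta-\Theta\|_F\le\min\{2c_0,\ 6\operatorname{err}(\hat G)\}.\tag{11}$$

Define $\alpha^2=\mathbb E\|\hat\Theta-\Theta\|_F^2$, averaging over $\Theta$, $V$, the sample and the algorithm. We will show that $\alpha\gtrsim\min(1,\mathcal R)$. We may assume $\alpha\le c_0/(2\pi)$.

**Step 2: The score.** The derivative of $U$ in a direction $\Delta$ is $U\Omega+\Gamma(\Delta)$, where $\Omega$ is antisymmetric and

$$\Gamma(\Delta)=(I-\Pi_\Theta)\begin{pmatrix}0\\\Delta\end{pmatrix}(B^\top B)^{-1/2},\qquad\|\Gamma(\Delta)\|_F\le\|\Delta\|_F .$$

Rotation invariance of $\Lambda$ gives $\langle W,T\Omega\rangle=0$. Hence the score $S=\nabla_\Theta\log\Lambda(XU,Y)$ equals $\sum_iS_i$, where

$$\langle S_i,\Delta\rangle=(x_i^\perp)^\top\Gamma(\Delta)w_i .$$

Given $(\Theta,T,Y)$, these terms are independent and centered. Summing their variances over an orthonormal basis of directions $\Delta$ gives

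$$\mathbb E\|S\|_F^2=\sum_i\mathbb E\|S_i\|_F^2\le D\,\mathbb E\|W\|^2\lesssim Dn\omega^2 .\tag{12}$$

The density is smooth in $\Theta$, its Fisher information is bounded, and $\hat\Theta$ is bounded. We may therefore integrate by parts in each coordinate of $\Theta$, as in the van Trees inequality (Gill and Levit, 1995). This yields $D=\mathbb E\langle\hat\Theta-\Theta,\ S+\nabla\log\nu\rangle$. The prior term is at most $\alpha\pi D/c_0\le D/2$. Writing $\tau_i=\langle\hat\Theta-\Theta,S_i\rangle$, we obtain

$$\sum_i\mathbb E\tau_i=\mathbb E\langle\hat\Theta-\Theta,S\rangle\ge D/2 .\tag{13}$$

Cauchy-Schwarz and (12) give, without using privacy,

$$\alpha\gtrsim\frac1\omega\sqrt{\frac Dn}\ \ge\ \frac1{\sqrt n}.\tag{14}$$

**Step 3: Resampling one image.** Replace $x_i^\perp$ by an independent copy, and let $\hat\Theta^{(i)}$ be the output on the new dataset. This changes only the image $x_i$ and leaves $T,Y,W$ unchanged. Put $\tau_i'=\langle\hat\Theta^{(i)}-\Theta,S_i\rangle$, with the original $S_i$.

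Condition on $\Theta$ and both datasets. Then $S_i$ is fixed, and $|\tau_i|,|\tau_i'|\le b_i:=2c_0\|S_i\|_F$. Integrating the privacy inequality over tail events gives

$$\mathbb E(\tau_i)_+\le e^\epsilon\,\mathbb E(\tau_i')_++\delta b_i,\qquad\mathbb E(-\tau_i)_+\ge e^{-\epsilon}\,\mathbb E(-\tau_i')_+-\delta b_i .$$

Subtracting and removing the conditioning,

$$\mathbb E\tau_i\le\mathbb E\tau_i'+2\epsilon\,\mathbb E|\tau_i'|+2\delta\,\mathbb Eb_i .\tag{15}$$

Given $\Theta$, the original $x_i^\perp$ is independent of $(\hat\Theta^{(i)},w_i)$. Thus $\mathbb E\tau_i'=0$ and $\mathbb E\tau_i'^2=\mathbb E\|\Gamma(\hat\Theta^{(i)}-\Theta)w_i\|^2$. Also, $(\Theta,W,\hat\Theta^{(i)})$ has the same law as $(\Theta,W,\hat\Theta)$. Therefore

$$\sum_i\mathbb E\tau_i'^2=\mathbb E\|\Gamma(\hat\Theta-\Theta)W^\top\|_F^2\le\mathbb E\big[\|\hat\Theta-\Theta\|_F^2\,\|W\|^2\big]\lesssim n\omega^2\alpha^2+\omega^2\lesssim n\omega^2\alpha^2 .$$

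Here we used Lemma A.2 with (11), and then (14). By Cauchy-Schwarz, $\sum_i\mathbb E|\tau_i'|\lesssim n\omega\alpha$.

By (12) and $\delta\le1/n$, we also have $2\delta\sum_i\mathbb Eb_i\le Cc_0\delta n\omega\sqrt D\le D/4$ once $c_0$ is small. Summing (15) and comparing with (13) gives $D\lesssim\epsilon n\omega\alpha$, that is,

$$\alpha\gtrsim\frac D{n\epsilon\omega}.\tag{16}$$

**Step 4: Conclusion.** Equations (14) and (16) give $\alpha\gtrsim\min(1,\mathcal R)$. Splitting on whether $V$ is regular and using (11),

$$\alpha^2\le36\sup_{\mathcal P_q}\mathbb E\operatorname{err}^2(\hat G)+8c_0^2e^{-n}.$$

Since $\alpha^2\gtrsim1/n$, the last term is at most $\alpha^2/2$ when $C_0$ is large. This proves the theorem for $n\ge C_0rd_1$.

For smaller $n$, view $\hat G$ as an estimator on $C_0rd_1$ records that ignores the additional ones. The non-private bound (14), followed by the same conversion, gives error $\Omega(1)$. ∎

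## Appendix B. Proof of Lemmas

**Proof of Lemma A.1.** The rows of $X_{\mathcal B}$ have proxy $K^2I$, and those of $Y_{\mathcal B}\Psi^{1/2}$ have proxy $K^2\Psi^2$. By Lemma C.1, the event

$$\mathcal E_{\mathcal B}=\big\{\|X_{\mathcal B}\|\le C\sqrt m,\ \ \|Y_{\mathcal B}\Psi^{1/2}\|\le C\sqrt{m+q}\big\}$$

has probability at least $1-2e^{-m}$. Define $\mathcal E_{\mathcal A}$ in the same way.

Condition on a realization of the half $\mathcal B$ in $\mathcal E_{\mathcal B}$. The rows of $Y_{\mathcal A}Y_{\mathcal B}^\top$ are independent with proxy $K^2Y_{\mathcal B}\Psi Y_{\mathcal B}^\top$. This $m\times m$ matrix has norm $O(m+q)$. Lemma C.1 gives $\|Y_{\mathcal A}Y_{\mathcal B}^\top\|\le Cs$ except with probability $e^{-m}$. Let $\mathcal E$ be the intersection of these three events.

Put $\bar a=m^{-1}\sum_{i\in\mathcal A}\phi(x_i)y_i$ and $\bar b=m^{-1}\sum_{j\in\mathcal B}\psi(x_j)y_j$, so that $\mathbf 1^\top H\mathbf 1=m^2\langle\bar a,\bar b\rangle$. On $\mathcal E_{\mathcal B}$,

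$$m\|\Psi^{1/2}\bar b\|\le\|Y_{\mathcal B}\Psi^{1/2}\|\,\|X_{\mathcal B}\|\lesssim s .$$

Under the same conditioning, the row sums $(H\mathbf 1)_i=\frac12\phi(x_i)\langle y_i,m\bar b\rangle$ for $i\in\mathcal A$ are i.i.d. products of two sub-Gaussian variables. Hence $\mathbb Ee^{|(H\mathbf 1)_i|/s'}\le2$ for $s'=Cs$, and

$$\mathbb E\exp\!\big((|(H\mathbf 1)_i|-s'\log n)_+/s'\big)\le1+2/n .$$

By independence and Markov's inequality, the sum of these positive parts over $\mathcal A$ exceeds $s't$ with probability at most $e^{1-t}$. The symmetric argument for $\mathcal B$ proves (6), with failure probability at most $6e^{-t}$.

For (7), write

$$\langle\bar a,\bar b\rangle-\langle\mu_\phi,\mu_\psi\rangle=\langle\bar a-\mu_\phi,\bar b\rangle+\langle\mu_\phi,\bar b-\mu_\psi\rangle .$$

Under the conditioning above, the first term averages $m$ independent centered variables of sub-exponential norm $O(s/m)$. Unconditionally, the second averages $m$ such variables of norm $O(1)$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) proves (7), with failure probability at most $4e^{-t}$.

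Finally, let $S_\phi=\operatorname{Cov}(\phi(x)y)$. Cauchy-Schwarz and sub-Gaussian fourth moments give $S_\phi,S_\psi\preceq C\Psi$. Since $\bar a$ and $\bar b$ are independent, the mean is as claimed and

$$\operatorname{Var}\langle\bar a,\bar b\rangle=\frac{\mu_\psi^\top S_\phi\mu_\psi+\mu_\phi^\top S_\psi\mu_\phi}m+\frac{\operatorname{tr}(S_\phi S_\psi)}{m^2}\lesssim\frac1m+\frac q{m^2}.\qquad∎$$

**Proof of Lemma A.2.** Below, $Z$ is a standard Gaussian $n\times r$ matrix and $u_1=(\|Z\|-2\sqrt n)_+$. By Lemma C.2 and $r\le n$, every fixed moment of $u_1$ is $O(1)$.

Suppose $q<32n$. Differentiating $\Lambda$ gives

$$W=\mathbb E\left[\frac{\rho\,(YV-\rho T)}{1-\rho^2}\ \middle|\ T,Y\right].$$

Since $V^\top V=I$, the matrix inside the expectation has i.i.d. Gaussian entries of variance $\rho^2/(1-\rho^2)\le1$. Jensen's inequality gives

$$\mathbb E(\|W\|^2-8n)_+\le\mathbb E(\|Z\|^2-8n)_+\le2\,\mathbb Eu_1^2\lesssim1 .$$

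Suppose $q\ge32n$, and let $E=YY^\top/q-I\succeq-I$. Given $Y$, the columns of $T$ are i.i.d. $N(0,I+\rho^2E)$. Thus $T=(I+\rho^2E)^{1/2}Z$ and

$$W=\big(I-(I+\rho^2E)^{-1}\big)T=\rho^2E(I+\rho^2E)^{-1/2}Z,\qquad\|W\|\le\|E\|\,\|Z\| .$$

By Lemma C.2, the singular values of $Y/\sqrt q$ are within $\omega(1+u_2/\sqrt n)$ of $1$, for some $u_2\ge0$ whose fixed moments are $O(1)$. Put $u=\max(u_1,u_2)$. Then $\|E\|\le3\omega(1+u/\sqrt n)^2$, and

$$\|W\|^2\le36\,n\omega^2(1+u/\sqrt n)^6\le Cn\omega^2+C\omega^2u^6 .$$

Taking the expectation of the excess over $Cn\omega^2$ completes the proof. ∎

## Appendix C. Auxiliary Results

**Lemma C.1.** If $Z$ has $m$ independent rows with proxy $\Phi$, then $\|Z\|\le2\sqrt{\operatorname{tr}\Phi}+5\sqrt{m\|\Phi\|}$ with probability at least $1-e^{-m}$.

*Proof.* For a unit vector $u$, the vector $Z^\top u$ has proxy $\Phi$. By Hsu et al. (2012, Theorem 2.1), $\|Z^\top u\|\le\sqrt{\operatorname{tr}\Phi}+\sqrt{2t\|\Phi\|}$ except with probability $e^{-t}$. Take $t=m(1+\log5)$ and a union bound over a $1/2$-net of size at most $5^m$. ∎

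**Lemma C.2** (Davidson and Szarek, 2001, Theorem II.13). Let $Z$ be a standard Gaussian $N\times k$ matrix with $k\le N$. For $u\ge0$, all singular values of $Z$ lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

**Lemma C.3** (McSherry and Talwar, 2007). Suppose each of $N$ candidates has a loss of sensitivity at most $\Delta$. The exponential mechanism is $(\epsilon,0)$-DP. With probability at least $1-e^{-t}$, it returns a candidate whose loss exceeds the minimum by at most $2\Delta(\log N+t)/\epsilon$.
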